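\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\def\si{\sigma}
\def\la{\lambda}
\def\de{\delta}
\def\ep{\varepsilon}
\def\om{\omega}
\def\pd{\partial}
\def\Re{\mathbb{R}}
\def\E{{\rm E}}
\def\one{\mathbf{1}}
\def\dv{{\rm div}_u}

\title{When Shrinking Means Calls for Shrinking Variances:\\ Admissibility under Invariant Loss in Area-Level Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In small area estimation, estimated sampling variances are often shrunk along with the means, on the ground that the variances are alike.
We give a reason that does not require them to be alike.
We consider $m$ independent normal means $\theta_i$, each with its own unknown variance $\si_i^2$ and an independent chi-square estimate of it, under the loss $\sum_i(\de_i-\theta_i)^2/\si_i^2$.
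Call an estimator equivariant if it respects a separate change of scale in every area, so that it links the areas only through their $t$-statistics.
We determine exactly which patterns of borrowing strength are possible for an admissible equivariant estimator: it can link one group of at most three areas, or two pairs, and nothing more.
For $m\ge4$, no equivariant minimax estimator is admissible.
For $m=3$ and sample sizes at least $7$, we give an admissible one in closed form.
We also find how much shrinkage of the variances is needed.
Take any proper prior on the standardized means $\theta_i/\si_i$ that does not split into independent groups and, independently, a Cauchy prior on the average of the $\log\si_i$ and the density $(1+|z|^2)^{-\alpha/2}$, $\alpha\ge0$, on their contrasts $z$.
The Bayes estimator of the means is admissible if and only if $\alpha\ge m-3$, which is the exponent of Stein's harmonic prior for the contrasts.
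\end{abstract}

\section{Introduction}

Survey estimates for small areas rest on few observations, and since Fay and Herriot (1979) the standard remedy has been to let each area borrow strength from the others.
The same shortage of data also makes the estimated sampling variances unreliable.
To take this into account, one supposes that the direct estimates $(X_i,S_i^2)$ of the mean and variance in the $i$-th area satisfy
\begin{equation}\label{model}
X_i\sim N(\theta_i,\si_i^2),\qquad (n_i-1)S_i^2/\si_i^2\sim\chi^2_{n_i-1},\qquad i=1,\ldots,m,
\end{equation}
where all $2m$ variables are independent and the sample sizes $n_i\ge2$ are known.
You and Chapman (2006) gave the $\si_i^2$ separate diffuse priors.
Hwang, Qiu and Zhao (2009), Maiti, Ren and Sinha (2014) and Sugasawa, Tamae and Kubokawa (2017) shrank the variances as well as the means.
The last of these papers took $\si_i^2|\gamma\sim IG(a_i,b_i\gamma)$, studied the propriety of the posterior, and found by simulation that the means are then estimated more accurately.

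Such gains are to be expected when the variances resemble each other.
A more basic question remains.
If the variances are arbitrary nuisance parameters and only the means are of interest, is there anything wrong with combining the means and leaving the variances alone?
We study this question through admissibility under the invariant loss
\begin{equation}\label{loss}
L(\de;\theta,\si)=\sum_{i=1}^m(\de_i-\theta_i)^2/\si_i^2 .
\end{equation}
This loss is used for model (\ref{model}) by Banerjee, Fu, James and Sun (2020) and Zhao and Sugasawa (2026).
For admissibility as a guide to the choice of hyperpriors, see Berger, Strawderman and Tang (2005).

With known variances, admissibility is described by the recurrence criterion of Brown (1971).
With a single unknown variance, Maruyama and Strawderman (2020, 2021, 2023) showed that the invariant prior on the variance is good enough.
They obtained estimators that are scale equivariant, minimax and admissible among all estimators in every dimension $m\ge3$, given two or more degrees of freedom.
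With separate unknown variances, Berger and Bock (1976) constructed minimax estimators under a differently weighted loss.
In another direction, Portnoy (1975) and Berger (1976a, b), following a conjecture of Stein, showed that nuisance coordinates of a location vector can make best invariant and generalized Bayes estimators inadmissible.
These are the closest precedents known to us.

In this paper, we show that the conclusion for a single unknown variance is reversed once there are four or more.
Under (\ref{model}) and (\ref{loss}), an estimator that links four areas through their $t$-statistics alone is inadmissible, however it is constructed and however large the sample sizes are.
We classify the patterns of borrowing strength that escape this conclusion, and we deduce that minimaxity, admissibility and separate scale equivariance are incompatible for $m\ge4$.
We then leave the equivariant class.
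For priors under which the standardized means $\theta_i/\si_i$ are dependent and are independent of the variances, we find the exact polynomial rate at which the log-variances must be drawn together.
The estimators of You and Chapman (2006) and Sugasawa, et al.\ (2017) compare each $S_i^2$ with a common between-area variance, and are not themselves in either class.
The inverse gamma variance model of the latter paper, with the hyperprior $1/\gamma$, is covered by Theorem \ref{thm:bayes}.

Section \ref{sec:eq} treats equivariant estimators, and Section \ref{sec:bayes} treats hierarchical priors for the variances.
Section \ref{sec:imp} describes the improved estimators.
Section \ref{sec:conc} discusses the limits of the results, and the Appendix contains the proofs.

\section{Estimators shrinking the means alone}\label{sec:eq}

\subsection{Model settings and borrowing graphs}

Model (\ref{model}) with $n_i\ge2$ and loss (\ref{loss}) are assumed throughout.
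Admissibility always refers to the class of all estimators and to the full parameter space $\Re^m\times(0,\infty)^m$.
We write $R(\de)$ for the risk function, and
$$
s_i=(n_i-1)S_i^2,\qquad t_i=X_i/\sqrt{s_i},\qquad \mu_i=\theta_i/\si_i,\qquad \la_i=\log\si_i .
$$
The origin in each area may be any fixed value, such as a synthetic estimate from an earlier census.

We call a measurable estimator $\de=(\de_1,\ldots,\de_m)$ \emph{equivariant} if replacing every $(X_i,S_i^2)$ by $(c_iX_i,c_i^2S_i^2)$ replaces every $\de_i$ by $c_i\de_i$, for all $c_1,\ldots,c_m>0$.
Equivalently, $\de_i/\sqrt{s_i}$ is a function of $t=(t_1,\ldots,t_m)$.
Such an estimator may combine the areas in any way, as long as it never compares the scale of one area with that of another.
One example is the James--Stein type estimator $(1-c/\sum_jt_j^2)X$.
Another is the generalized Bayes estimator for any prior on $\mu$ combined with the independent priors $d\si_i/\si_i$.

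For $j\ne i$, we say that $\de_i$ \emph{uses} area $j$ if $\de_i$ is not almost everywhere equal to a function free of $(X_j,S_j^2)$.
The \emph{borrowing graph} of $\de$ joins $i$ and $j$ if $\de_i$ uses area $j$ or $\de_j$ uses area $i$.
The \emph{rank} of a graph on $\{1,\ldots,m\}$ is $m$ minus the number of its connected components, which is the number of edges in a spanning forest.
Let $r(\de)$ be the rank of the borrowing graph, and let $m_0(\de)$ be the number of areas with $\de_i=X_i$ almost everywhere.
Our first main result is the following.

\begin{thm}\label{thm:graph}
{\rm (a)}\ \ If an equivariant estimator $\de$ is admissible, then $r(\de)+m_0(\de)\le2$.\\
{\rm (b)}\ \ Every graph on $\{1,\ldots,m\}$ of rank at most $2$ is the borrowing graph of some admissible equivariant estimator.
\end{thm}

Apart from isolated areas, the graphs of rank at most $2$ are a single edge, two disjoint edges, a path on three areas and a triangle.
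In particular, every equivariant estimator that connects four areas is inadmissible.
Part (a) does not assume that $\de$ is smooth or Bayes.

\subsection{Minimax estimators}

The direct estimator $X$ is minimax with constant risk $m$, so the minimax estimators are those that are never worse than $X$.
For $m\le2$, $X$ is itself admissible and equivariant.

\begin{thm}\label{thm:minimax}
{\rm (a)}\ \ If $m\ge4$, every equivariant minimax estimator is inadmissible.\\
{\rm (b)}\ \ If $m=3$ and $n_1,n_2,n_3\ge7$, the equivariant estimator
\begin{equation}\label{three}
\de_i=\Big(1-\frac{c}{T-ct_i^2}\Big)X_i,\qquad T=\sum_{j=1}^3n_j(1+t_j^2),\quad c=1.01,
\end{equation}
is minimax and admissible.
\end{thm}

Neither the model nor the loss changes when the $m$ coordinates are measured in different units.
Part (a) says that, for $m\ge4$, every admissible improvement on $X$ nevertheless depends on the choice of units.
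Part (b) shows that $4$ cannot be replaced by $3$.

\section{Priors that shrink the variances}\label{sec:bayes}

We next ask how far a Bayesian model must depart from equivariance.
Consider priors of the form
\begin{equation}\label{prior}
dG(\mu)\,g(\la)\,d\la ,
\end{equation}
where $G$ is a probability measure on $\Re^m$.
The random effects are then proportional to $\si_i$, as in conjugate normal models and in the heteroscedastic model of Jiang and Nguyen (2012).
The generalized Bayes estimator $\de^{G,g}$ has components $\E[\theta_i/\si_i^2\,|\,{\rm data}]/\E[1/\si_i^2\,|\,{\rm data}]$.

We call $G$ \emph{indecomposable} if the areas cannot be divided into two nonempty groups whose standardized means are independent under $G$.
This is what it means for the prior to borrow strength among all the areas.
An example is $\mu|A\sim N_m(0,AI)$ with any nondegenerate proper prior on $A$.

Let $n=(n_1,\ldots,n_m)'$ and $\one=(1,\ldots,1)'$.
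We split $\la$ into its average $\bar\la=n'\la/n'\one$ and its contrasts $z(\la)=\la-\bar\la\one$, and define
\begin{equation}\label{galpha}
g_\alpha(\la)=(1+\bar\la^2)^{-1}\,\{1+|z(\la)|^2\}^{-\alpha/2},\qquad \alpha\ge0 .
\end{equation}
The overall level of the variances has a proper prior, and $\alpha$ measures how strongly the variances are drawn toward each other.
Our second main result locates the boundary.

\begin{thm}\label{thm:bayes}
Let $m\ge2$ and let $G$ be a probability measure.\\
{\rm (a)}\ \ The estimator $\de^{G,g}$ is admissible if $g=g_\alpha$ with $\alpha\ge m-3$.
It is also admissible if $g$ is the density of $\la$ induced by independent $\si_i^2|\gamma\sim IG(a_i,b_i\gamma)$, with $a_i,b_i>0$ and $\pi(\gamma)=1/\gamma$.\\
{\rm (b)}\ \ If $G$ is indecomposable and $0\le\alpha<m-3$, then $\de^{G,g_\alpha}$ is inadmissible.
\end{thm}

The boundary is the same for all indecomposable $G$ and all sample sizes.
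The contrasts have dimension $m-1$, so $|z|^{-(m-3)}$ is the harmonic prior of Stein (1981) for them.
It arises from a normal hierarchical model for the $\log\si_i$ with a uniform prior on its variance.
Within the family (\ref{galpha}), therefore, a prior that links all the means must shrink the log-variances at least as strongly as Stein's prior does, although the variances are not being estimated.

\section{Construction of improved estimators}\label{sec:imp}

The inadmissibility results rest on one construction.
We use the coordinates
$$
v_i=X_i^2+s_i,\qquad y_i=X_i/\sqrt{v_i}\in(-1,1),\qquad u_i=\tfrac12\log v_i,
$$
and put $\rho_i=e^{u_i-\la_i}$.
Up to a factor that depends only on the parameters, the density of $(y,u)$ is $\nu K$, where
$$
\nu=\nu_0(y)e^{n'u},\qquad \nu_0(y)=\prod_{i=1}^m(1-y_i^2)^{(n_i-3)/2},\qquad
K=\exp\sum_{i=1}^m\Big(\mu_i\rho_iy_i-\frac{\rho_i^2}{2}\Big).
$$
Write $\de_i=\sqrt{v_i}\,d_i(y,u)$.
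The loss is $\sum_i(\rho_id_i-\mu_i)^2$, and $\de$ is equivariant exactly when $d$ is free of $u$.
Differentiation gives
\begin{equation}\label{K}
\pd_{y_i}K=\mu_i\rho_iK,\qquad (y_i\pd_{y_i}-\pd_{u_i})K=\rho_i^2K .
\end{equation}
Where $y_id_i\ne1$, define $\beta_i=d_i/(1-y_id_i)$ and the vector field $D_i=\pd_{y_i}+\beta_i\pd_{u_i}$.
Then $1+y_i\beta_i=1/(1-y_id_i)$ and
\begin{equation}\label{DK}
(1+y_i\beta_i)(\mu_i\rho_i-\rho_i^2d_i)K=D_iK .
\end{equation}

Thus, to first order, a change in $\de_i$ acts on the likelihood only along $D_i$.
This gives $m$ directions in a sample space of dimension $2m$.
We obtain further directions from commutators, a device familiar from hypoelliptic equations (H\"ormander, 1967).
With $e_i$ the $i$-th unit vector,
\begin{equation}\label{bracket}
D_jD_i-D_iD_j=c_{ij}'\nabla_u,\qquad c_{ij}=(D_j\beta_i)e_i-(D_i\beta_j)e_j .
\end{equation}
Borrowing between areas $i$ and $j$ therefore opens a direction in the space of the log-scales $u$.

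Let $O$ be an open box with closure in $(-1,1)^m$, and let $\Omega\subset O\times\Re^m$ be open.
We write $f=O^*(q)$ if $f$ is smooth on $\Omega$, and $f$ and each of its partial derivatives are bounded there by constant multiples of $q$.

\begin{lem}\label{lem:bracket}
Suppose that $y_id_i\ne1$ and $\beta_i=O^*(1)$ on $\Omega$ for all $i$.
Let $\psi$ be a smooth function with $0\le\psi\le1$, bounded derivatives and support in $\Omega$.
Let $\Xi=\sum_{i<j}\xi_{ij}c_{ij}$, where $\xi_{ij}=-\xi_{ji}=O^*(q)$ and $q$ is positive and bounded.
Define
$$
\de_i^\ep=\de_i+\ep\sqrt{v_i}\,f_i,\qquad
f_i=\frac{1+y_i\beta_i}{\nu}\sum_{j\ne i}\big\{\pd_{y_j}(\nu\psi^3\xi_{ij})+\pd_{u_j}(\nu\beta_j\psi^3\xi_{ij})\big\},
$$
with $f_i=0$ outside $\Omega$.
Then, for all $\ep>0$ and all parameter values,
\begin{equation}\label{gain}
R(\de^\ep)\le R(\de)-2\ep\,\E\big[\dv(\psi^3\Xi)+\psi^3n'\Xi\big]+C\ep^2\,\E[\psi^3q^2],
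\end{equation}
where $C$ depends only on $O$, $n$ and the assumed bounds.
\end{lem}

For Theorem \ref{thm:graph}, we show that the vectors $c_{ij}$ span a fixed subspace of dimension $r(\de)$.
We then take $\Xi$ to be the James--Stein field on that subspace.
The improvement is a Stein effect in the log-scales, which reaches the means through the commutators.

\section{Concluding remarks}\label{sec:conc}

Under the invariant loss, an estimator that connects four or more areas must use the estimated variances for more than standardization if it is to be admissible.
This supports, without any assumption on the true variances, the practice of modelling means and variances together.
For the priors (\ref{prior}), the inverse gamma hierarchy with $\pi(\gamma)=1/\gamma$ is always sufficient.

The results have limits.
They concern the loss (\ref{loss}), and we claim nothing for unweighted squared error.
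They do not decide the admissibility of Fay--Herriot estimators in which $\theta_i$ is a priori independent of $\si_i$, or in which a regression is fitted on the original scale.
The estimators of Lemma \ref{lem:bracket} serve to prove inadmissibility, and their gain in risk may be small.
Finally, we have not decided whether admissible equivariant minimax estimators exist when $m=3$ and some $n_i\le6$.

\vspace{1cm}
\begin{center}
{\bf Appendix}
\end{center}

The letter $C$ denotes a positive constant that may change from line to line.
We use three standard facts.

First, let $\de_i=X_i-\sqrt{s_i}\,h$, where $h$ is a smooth function of $t_i$ and of the data from the other areas, and $h$, $t_ih$ and $\pd_{t_i}h$ are bounded.
The normal identity of Stein (1981) and the chi-square identity of Efron and Morris (1976) give
\begin{equation}\label{sure}
\E[(\de_i-\theta_i)^2/\si_i^2]=1+\E\big[(n_i-1)h^2-2(1+t_ih)\,\pd_{t_i}h\big].
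\end{equation}

Second, for a prior measure $\Pi$ put
$$
M_\Pi(x,s)=\int\prod_{i=1}^m\si_i^{-n_i}\exp\Big\{-\frac{(x_i-\theta_i)^2+s_i}{2\si_i^2}\Big\}d\Pi=\int e^{-n'\la-|\mu|^2/2}K\,d\Pi .
$$
When this is finite, differentiation in the coordinates $(x,s)$ gives
\begin{equation}\label{tweedie}
\E[\si_i^{-2}|x,s]=-2\pd_{s_i}\log M_\Pi,\qquad \E[(\theta_i-x_i)\si_i^{-2}|x,s]=\pd_{x_i}\log M_\Pi ,
\end{equation}
as in Banerjee, et al.\ (2020).

Third, we use the method of Blyth (1951).
Suppose that $\Pi_k\ge\Pi_0\ne0$ are finite measures, and that the excess $\Delta_k$ of the $\Pi_k$-integrated risk of $\de$ over the Bayes risk tends to $0$.
Then $\de$ is admissible.
Indeed, if $R(\de^*)\le R(\de)$, comparison with $(\de+\de^*)/2$ gives $\int\E\sum_i(\de_i-\de_i^*)^2\si_i^{-2}\,d\Pi_0\le4\Delta_k$, so $\de^*=\de$ almost everywhere.
We apply this with the cutoffs of Brown and Hwang (1982),
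$$
\chi_k(z)=\min\{1,(1-\log|z|/\log k)_+\},\qquad k\ge2 .
$$
In dimensions $1$ and $2$ they satisfy $\int|\nabla\chi_k|^2dz\to0$.

\vspace{0.5cm}
\noindent
{\bf Proof of Lemma \ref{lem:bracket}.}\ \ \
The loss changes by
$$
-2\ep\sum_if_i(\mu_i\rho_i-\rho_i^2d_i)+\ep^2\sum_i\rho_i^2f_i^2 .
$$
No boundary terms arise below, because $\psi$ vanishes for $y\notin O$, and $\nu$ times $K$ or any derivative of $K$ decays exponentially in $|u|$.
By (\ref{DK}), integration by parts, the antisymmetry of $\xi_{ij}$ and (\ref{bracket}),
\begin{align*}
\sum_i\int\nu f_i(\mu_i\rho_i-\rho_i^2d_i)K
&=-\sum_{i\ne j}\int\nu\psi^3\xi_{ij}D_jD_iK
=-\int\nu\psi^3\,\Xi'\nabla_uK\\
&=\int\{\dv(\psi^3\Xi)+\psi^3n'\Xi\}\,\nu K .
\end{align*}
This is the linear term in (\ref{gain}).
The assumptions give $|f_i|\le C\psi^2q$ and $|\nabla f_i|\le C\psi q$.
Hence, by (\ref{K}),
$$
\int\nu f_i^2\rho_i^2K=\int\{\pd_{u_i}(\nu f_i^2)-\pd_{y_i}(y_i\nu f_i^2)\}K\le C\int\psi^3q^2\,\nu K,
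$$
with $C$ free of the parameters. \qed

\vspace{0.5cm}
The next lemma removes the need for smoothness assumptions in Theorem \ref{thm:graph}.
Its proof adapts the limit-of-Bayes argument of Sacks (1963) and Brown (1971).

\begin{lem}\label{lem:analytic}
If $\de$ is equivariant and admissible, there is a positive real-analytic function $N$ on $(-1,1)^m$ such that $y_id_i<1$ and $\beta_i=n_i^{-1}\pd_i\log N$ almost everywhere, for all $i$.
\end{lem}

\noindent
{\bf Proof.}\ \ \
The density of $y$ is $\nu_0k_\mu$, where
$$
k_\mu(y)=C\prod_{i=1}^m\int_0^\infty\rho^{n_i-1}\exp(\mu_i\rho y_i-\rho^2/2-\mu_i^2/2)\,d\rho .
$$
Inserting $\rho^2$ in the $i$-th integral gives $A_i=n_ik_\mu+y_i\pd_ik_\mu$, by parts.
Thus $A_i$ is positive and continuous for $(y,\mu)\in[-1,1]^m\times\Re^m$.
The risk of an equivariant estimator is
\begin{equation}\label{red}
R(\mu,d)=|\mu|^2+\sum_i\int(A_id_i^2-2d_i\,\pd_ik_\mu)\,\nu_0\,dy .
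\end{equation}
Since $X$ does not dominate $\de$, the risk is finite somewhere, and so $d\in L^2(\nu_0)$.
On this space, $R(\mu,\cdot)$ is a continuous, coercive and strictly convex quadratic, and $R(\cdot,d)$ is continuous.

We first approximate $d$ by Bayes rules.
Let $\mu^1,\mu^2,\ldots$ be dense in $\Re^m$.
Let $d^k$ minimize $R(\mu^1,\cdot)$ subject to $R(\mu^j,\cdot)\le R(\mu^j,d)+1/k$ for $j\le k$.
Since $d$ is strictly feasible, Lagrange multipliers exist, and $d^k$ minimizes $\sum_{j\le k}p_jR(\mu^j,\cdot)$ for some $p_j\ge0$ with $p_1\ge1$.
With $N_k=\sum_jp_jk_{\mu^j}$, this means that
\begin{equation}\label{dk}
d_i^k=\frac{\beta_i^k}{1+y_i\beta_i^k},\qquad \beta_i^k=\frac{\pd_i\log N_k}{n_i},\qquad 1-y_id_i^k=\frac1{1+y_i\beta_i^k}>0 .
\end{equation}
We have $R(\mu^1,d^k)\le R(\mu^1,d)$, so the sequence $d^k$ is bounded in $L^2(\nu_0)$.
Any weak limit point has risk at most $R(\cdot,d)$ at every $\mu^j$, and hence everywhere.
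It equals $d$, by admissibility and strict convexity.
Weak convergence and $R(\mu^1,d^k)\le R(\mu^1,d)$ together imply convergence in norm.
Passing to a subsequence, we may assume that $d^k\to d$ almost everywhere.
In particular, $y_id_i\le1$ almost everywhere.

We next exclude equality.
Suppose that $y_id_i=1$ on a set of positive measure on which $y_i>0$; the case $y_i<0$ is symmetric.
At a point of convergence with $y_i>0$, equality means that $\beta_i^k\to+\infty$.
The function $N_k$ is a Laplace transform, so it is log-convex and $\beta_i^k$ is nondecreasing in $y_i$.
Hence there are $y_0\in(0,1)$ and a set $B$ of values of $(y_j)_{j\ne i}$, of positive measure, such that $y_id_i=1$ almost everywhere on $(y_0,1)\times B$.
Take a smooth $\psi(y_i)\not\equiv0$ with compact support in $(y_0,1)$, and replace $d_i$ by $d_i-\ep y_i\psi^21_B$.
On this set $A_id_i-\pd_ik_\mu=n_ik_\mu/y_i$, so the risk (\ref{red}) changes by
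$$
-2\ep n_i\int\psi^21_Bk_\mu\nu_0+\ep^2\int y_i^2\psi^41_B(n_ik_\mu+y_i\pd_ik_\mu)\nu_0
\le(-2\ep n_i+C\ep^2)\int\psi^21_Bk_\mu\nu_0 .
$$
Here we integrated by parts in $y_i$, and $C$ is free of $\mu$.
For small $\ep$ this contradicts admissibility.
Thus $y_id_i<1$ almost everywhere, and by (\ref{dk}), $\beta_i^k$ converges almost everywhere to the finite limit $\beta_i$.

Finally, normalize $N_k$ so that $N_k(0)=1$.
Convexity gives $\log N_k(y)\le y'\nabla\log N_k(y)$, so $N_k(y)$ is bounded in $k$ for almost every $y$.
Each compact subset of the cube lies in the convex hull of finitely many such points, so the $N_k$ are locally uniformly bounded.
They extend holomorphically to the tube over the cube, and their moduli there are bounded by their values at the real part.
By Montel's theorem, a subsequence converges locally uniformly, with all derivatives, to an analytic function $N$.
Log-convexity gives $N(y)N(-y)\ge1$, so $N>0$, and $\beta_i=n_i^{-1}\pd_i\log N$ almost everywhere. \qed

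\vspace{0.5cm}
\noindent
{\bf Proof of Theorem \ref{thm:graph} (a).}\ \ \
Let $\de$ be equivariant and admissible, and let $N$ be as in Lemma \ref{lem:analytic}.
Given $y_i$, each of $d_i$ and $\beta_i$ determines the other.
Therefore $\{i,j\}$ is an edge of the borrowing graph exactly when $\pd_i\pd_j\log N\not\equiv0$.
Let $I$ be the set of the $m_0$ areas with $\de_l=X_l$.
For $l\in I$ we have $\beta_l=y_l/(1-y_l^2)$, so these areas are isolated.
In this proof, $y$, $u$ and $n$ refer from now on to the areas outside $I$, whose estimators use no data from $I$.

By analyticity, there is a box $O$ on whose closure $1+y_i\beta_i>0$ for all $i$, and $\pd_i\pd_j\log N\ne0$ for all edges.
After a change of $\de$ on a null set, Lemma \ref{lem:bracket} applies on the set $\Omega$ where $y\in O$, and
\begin{equation}\label{cij}
c_{ij}=(\pd_i\pd_j\log N)\Big(\frac{e_i}{n_i}-\frac{e_j}{n_j}\Big).
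\end{equation}
The vectors $e_i/n_i-e_j/n_j$ for the edges of a spanning forest form a basis of a subspace of dimension $r=r(\de)$, orthogonal to $n$.
Let $P$ be the orthogonal projection onto this subspace, and put
$$
Q=1+|Pu|^2+\sum_{l\in I}t_l^2,\qquad \Xi=Pu/Q .
$$
Then $n'\Xi=0$, and $\Xi=\sum\xi_{ij}c_{ij}$ with $\xi_{ij}=O^*(Q^{-1/2})$, uniformly in $(t_l)_{l\in I}$.
Let $\psi(y)\not\equiv0$ be smooth, with values in $[0,1]$ and compact support in $O$.
If every area is in $I$, take $\psi=1$.

For the areas outside $I$, apply Lemma \ref{lem:bracket} conditionally on the data from $I$.
For $l\in I$, put $\de_l^\ep=(1-\ep\psi^3/Q)X_l$.
By (\ref{sure}), the risk in area $l$ changes by at most $\E[-2\ep\psi^3\pd_{t_l}(t_l/Q)+C\ep^2\psi^3/Q]$.
Now
$$
\dv\frac{Pu}{Q}+\sum_{l\in I}\pd_{t_l}\frac{t_l}{Q}=\frac{r+m_0}{Q}-\frac{2(Q-1)}{Q^2}\ge\frac{r+m_0-2}{Q}.
$$
Adding the contributions of all areas, we obtain
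$$
R(\de^\ep)-R(\de)\le\{-2\ep(r+m_0-2)+C\ep^2\}\,\E[\psi^3/Q].
$$
If $r+m_0\ge3$, this is negative at every parameter value for small $\ep$, which is a contradiction. \qed

\vspace{0.5cm}
\noindent
{\bf Proof of Theorem \ref{thm:minimax} (a).}\ \ \
Suppose that $\de$ is equivariant, minimax and admissible.
For each component $B$ of its borrowing graph, $\de_B=(\de_i)_{i\in B}$ uses only the data from $B$.
Hence its risk $R_B$ depends only on the parameters of $B$.
Since $X_B$ is minimax, $\sup R_B\ge|B|$.
Also $\sum_B\sup R_B=\sup R(\de)=m$, so $R_B\le|B|$ for every $B$.

If $|B|\le2$, then $X_B$ is admissible even when the variances are known (Blyth, 1951; Stein, 1956).
By sufficiency and strict convexity, $\de_B=X_B$ almost everywhere.
Such a component contributes $|B|$ to $m_0(\de)$.
A component with $|B|\ge3$ contributes $|B|-1\ge2|B|/3$ to $r(\de)$.
Thus $r(\de)+m_0(\de)\ge2m/3>2$, contrary to Theorem \ref{thm:graph} (a). \qed

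\vspace{0.5cm}
For Theorems \ref{thm:graph} (b) and \ref{thm:minimax} (b) we use one family of estimators.
For $J\subset\{1,\ldots,m\}$, let $T_J=\sum_{i\in J}n_i(1+t_i^2)$.
Given a collection of sets $J$ with exponents $c_J$, put
\begin{equation}\label{family}
F(t)=\prod_JT_J^{-c_J/2},\qquad h_i=-\frac{\pd_i\log F}{n_i+t_i\pd_i\log F},\qquad \de_i=X_i-\sqrt{s_i}\,h_i(t).
\end{equation}
We need two cases.
\begin{itemize}
\item[(I)] A graph of rank at most $2$ is given. The sets $J$ are the singletons, with $c_J=3/2$, and the edges, with $c_J=1/5$.
\item[(II)] We have $m=3$ and $n_i\ge7$. The only set is $J=\{1,2,3\}$, with $c_J=c=1.01$. Then (\ref{family}) is the estimator (\ref{three}), and the graph is the triangle.
\end{itemize}
Let $n_i^*=n_i-\sum_{J\ni i}c_J$, so that $n_i^*\le n_i+t_i\pd_i\log F\le n_i$.
In case (I) every vertex has degree at most $2$, so $n_i^*\ge0.1$.
In case (II), $n_i^*>5$.
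Put $M=F\prod_is_i^{-n_i/2}$ and $l_i=\log s_i$, and let $\zeta$ be the vector of all the $l_i$ and $\log T_J$.

\begin{lem}\label{lem:rep}
In cases {\rm (I)} and {\rm (II)} there is a random vector $Z$, with a fixed distribution, such that for every bounded measurable $H\ge0$ some prior $\Pi_H$ satisfies
$$
M_{\Pi_H}=M\cdot\E_ZH(\zeta+Z).
$$
The measure $\Pi_H$ is nondecreasing in $H$.
In case {\rm (II)}, the coordinate $Z_T$ of $Z$ that corresponds to $\log T$ satisfies $\E e^{-Z_T}<\infty$.
\end{lem}

\noindent
{\bf Proof.}\ \ \
Let $\om_i=s_i/v_i=1/(1+t_i^2)$.
Then $T_J=P_J/\prod_{i\in J}\om_i$, where $P_J=\sum_{i\in J}n_i\prod_{j\in J\setminus\{i\}}\om_j$.
Hence
$$
M=C\prod_iv_i^{-1/2}\times\Big\{\prod_iv_i^{-(n_i-1)/2}\prod_i\om_i^{-n_i^*/2}\prod_{|J|\ge2}P_J^{-c_J/2}\Big\}.
$$
The expression in braces is a product of factors $A^{-a}$ with $a>0$, and $\zeta$ is an affine function of the quantities $\log A$.
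If $A$ is $v_i$, $\om_i$, or $P_J$ with $|J|=2$, and $\Gamma$ is a gamma variable of shape $a$, then for $\varphi\ge0$,
$$
A^{-a}\,\E\varphi(A/\Gamma)=C\int_0^\infty\varphi(1/w)\,w^{a-1}e^{-wA}dw .
$$
For $|J|=3$ we use a determinantal representation, as in Scott and Sokal (2014).
We have $P_J=\det B$ for the positive definite matrix
$$
B=\sqrt{n_1n_2n_3}\begin{pmatrix}\om_1/n_1+\om_3/n_3&\om_3/n_3\\ \om_3/n_3&\om_2/n_2+\om_3/n_3\end{pmatrix}.
$$
Since $a=c/2>1/2$, there is a $2\times2$ Wishart matrix with density proportional to $(\det W)^{a-3/2}e^{-{\rm tr}\,W}$.
Let $\Gamma$ be its determinant.
A change of variables gives
$$
P_J^{-a}\,\E\varphi(P_J/\Gamma)=C\int_{W>0}\varphi(1/\det W)(\det W)^{a-3/2}e^{-{\rm tr}(WB)}dW,
$$
and ${\rm tr}(WB)$ is a linear form in $\om$ with positive coefficients.

Take the variables $\Gamma$ of the different factors to be independent.
Let $Z$ be the change in $\zeta$ when each $\log A$ is replaced by $\log A-\log\Gamma$.
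The formulas above express $M\cdot\E_ZH(\zeta+Z)$ as a mixture, with nonnegative weights that are nondecreasing in $H$, of the functions $\prod_iv_i^{-1/2}\exp(-w_{1i}v_i-w_{2i}\om_i)$, where $w_{1i},w_{2i}>0$.
Since $\om=1-x^2/v$,
$$
v^{-1/2}e^{-w_1v-w_2\om}=\frac{e^{-w_2}}{\sqrt{2\pi}}\int_{-\infty}^\infty\exp\Big\{\sqrt{2w_2}\,\xi x-\frac{(\xi^2+2w_1)v}{2}\Big\}d\xi .
$$
As a function of $(x,s)$, the integrand is proportional to $\exp[-\{(x-\theta)^2+s\}/(2\si^2)]$, with $\si^{-2}=\xi^2+2w_1$ and $\theta/\si^2=\sqrt{2w_2}\,\xi$.
This defines $\Pi_H$.
In case (II), $e^{-Z_T}$ is a Wishart determinant divided by three independent gamma variables of shapes $n_i^*/2>1$, so it has finite mean. \qed

\vspace{0.5cm}
\noindent
{\bf Proof of Theorems \ref{thm:graph} (b) and \ref{thm:minimax} (b).}\ \ \
We first prove that (\ref{family}) is admissible in both cases.
The function $M$ is a product of factors $M_B$ over the components $B$ of the graph.
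Let $a=(\log M_B)_B$, and let $z\in\Re^r$, $r\le2$, consist of the differences $l_i-l_j$ along the edges of a spanning forest.
Both $a$ and $z$ are linear in $\zeta$.
For fixed $t$, the map $l\mapsto(a,z)$ is an affine bijection whose Jacobian is free of $t$.

For a vector $w$ of any dimension, let $H_0(w)=\prod_j1/\cosh(\ep w_j)$.
We apply Lemma \ref{lem:rep} to
$$
H=H_0(a)\,H_1(z)\,H_2,\qquad H_1=\chi_k^2*H_0 .
$$
Here $H_1=1$ if $r=0$.
We take $H_2=1$ in case (I), and $H_2=(1+T/L)^{-1}$ with $L\ge1$ in case (II).
Since $H$ is nondecreasing in $k$ and $L$, all these priors dominate one nonzero measure.

Write $\widetilde H=\E_ZH(\zeta+Z)$.
The marginal density of $(t,l)$ under $\Pi_H$ is $CF\widetilde H$.
Integrating over $l$ first, we see that the mass of $\Pi_H$ is a finite multiple of $\E_Z\int FH_2(\zeta+Z)\,dt$.
In case (I) this is finite because $F\le C\prod_i(1+t_i^2)^{-3/4}$.
In case (II) it is at most $L\,\E e^{-Z_T}\int T^{-1-c/2}dt$, which is finite because $c>1$.

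In the coordinates $(t,l)$, the operators $\sqrt{s_i}\,\pd_{x_i}$ and $-2s_i\pd_{s_i}$ become $\pd_{t_i}$ and $U_i=t_i\pd_{t_i}-2\pd_{l_i}$.
Put $V_i=\pd_{t_i}+h_iU_i$.
The definition of $h_i$ gives $V_i\log M=0$, and hence $V_ia=0$.
By (\ref{tweedie}), the excess risk of $\de$ under $\Pi_H$ is
\begin{equation}\label{excess}
\Delta=C\sum_i\int\frac{(V_i\widetilde H)^2}{\kappa_i\widetilde H}\,F\,dt\,dl,\qquad \kappa_i=U_i\log(M\widetilde H).
\end{equation}
We have $U_i\log M\ge n_i^*$ and $|U_i\log\{H_0(a)H_1(z)\}|\le C\ep$.
In case (II) we also have $|U_i\log H_2|\le2$.
The bounds on $U_i\log H$ persist after shifting $\zeta$ by $Z$ and averaging.
Fix $\ep$ so small that $\kappa_i\ge0.05$ for all $k$ and $L$.

By the Cauchy--Schwarz inequality, $(V_i\widetilde H)^2/\widetilde H\le\E_Z[\{V_iH(\zeta+Z)\}^2/H(\zeta+Z)]$.
The factor $H_0(a)$ contributes nothing to $V_iH$, since $V_ia=0$.
Moreover $|V_iz|\le C|h_i|$.
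In case (II), $h_i^2\le C/T$ and $|V_i\log H_2|\le CT^{-1/2}(1-H_2)$.
Integrating (\ref{excess}) over $l$ first, we get
$$
\Delta\le C\int\frac{|\nabla H_1|^2}{H_1}dz\int F|h|^2dt+C_k\,\E_Z\int T^{-1-c/2}\{1-H_2(\zeta+Z)\}^2dt,
$$
where the last term is present only in case (II), $C$ is free of $k$ and $L$, and $C_k$ is free of $L$.
The integral $\int F|h|^2dt$ is finite in case (I) because $h$ is bounded, and in case (II) because $c>1$.
By Cauchy--Schwarz again, $\int|\nabla H_1|^2/H_1\le C\int|\nabla\chi_k|^2$, which tends to $0$ because $r\le2$.
For fixed $k$, the last term tends to $0$ as $L\to\infty$, by dominated convergence.
Blyth's method shows that $\de$ is admissible.

In case (I), given $t_i$, the quantity $h_i$ is a one-to-one function of $\pd_i\log F=-\sum_{J\ni i}c_Jn_it_i/T_J$.
This depends on $t_j$ exactly when $\{i,j\}$ is an edge.
Thus $\de$ has the prescribed borrowing graph, which proves Theorem \ref{thm:graph} (b).

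It remains to prove minimaxity in case (II).
Fix $i$, and write $p=p_i=n_it_i^2/T\in[0,1)$ and $w=c/n_i\le c/7$.
With $h=ct_i/(T-ct_i^2)$, the expression inside the last expectation in (\ref{sure}) equals $c/T$ times
$$
\frac{(c-w)p-2}{(1-wp)^2}+\frac{4(1-w)p}{(1-wp)^3}\le\frac{(c-w+4)p-2}{(1-wp)^2}\le6p-2 .
$$
To verify the last inequality, note that
$$
(6p-2)(1-wp)^2-\{(c-w+4)p-2\}=p\,\{2-c+5w-(12w+2w^2)p+6w^2p^2\}.
$$
The last expression in braces decreases in $p$ on $[0,1]$.
At $p=1$ it equals $2-c-7w+4w^2\ge2-2c+4c^2/49>0$.
Since $\sum_i(6p_i-2)<0$, the risk of $\de$ is less than $3$. \qed

\vspace{0.5cm}
\noindent
{\bf Proof of Theorem \ref{thm:bayes}.}\ \ \
We begin with part (a).
Let $\phi(z)=1/\{(2+|z|)\log(2+|z|)\}$ and $\phi_k=\min(\phi,1/\log k)$.
Uniformly in $k$,
\begin{equation}\label{phi}
|\nabla\chi_k|\le C\phi_k,\qquad \phi_k(z+w)\le C\phi_k(z)(1+|w|)^2,
\end{equation}
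and the second bound also holds for $\phi$.
In both cases of part (a), $g$ is positive and bounded, and there is a linear map $P$ with
\begin{equation}\label{growth}
\int\phi(P\la)^2g(\la)\,d\la<\infty .
\end{equation}
For $g_\alpha$, take $P\la=z(\la)$.
Then (\ref{growth}) reduces to $\int_2^\infty x^{m-4-\alpha}(\log x)^{-2}dx<\infty$, which holds for $\alpha\ge m-3$.
For the inverse gamma prior, take $P$ to be the identity.
Here $\la=\tau\one+w$, where $\tau=\frac12\log\gamma$ has a flat prior, and $w$ has independent coordinates with bounded densities and finite moments of all orders.
Hence $g$ is bounded, and the integral in (\ref{growth}) is at most $C\int\phi(\tau\one)^2d\tau<\infty$.

Let $\Pi_k$ be the prior (\ref{prior}) multiplied by $\chi^2$, where $\chi=\chi_k(P\la)$.
These measures increase with $k$, and they are finite by (\ref{growth}).
Fix $i$.
Let $\mathbb Q$ be the joint measure of the parameters and the data under (\ref{prior}), weighted by $s_i/\si_i^2$.
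Let $\bar\E$ denote conditional expectation under $\mathbb Q$ given the data, and put $W=(\theta_i-X_i)/\sqrt{s_i}$.
The Bayes estimators of $\theta_i$ under (\ref{prior}) and $\Pi_k$ are $X_i+\sqrt{s_i}\,\bar\E W$ and $X_i+\sqrt{s_i}\,\bar\E[W\chi^2]/\bar\E[\chi^2]$.
The excess risk in area $i$ is therefore
$$
\Delta_{ki}=\int\frac{\{\bar\E[(W-\bar\E W)\chi^2]\}^2}{\bar\E[\chi^2]}\,d\mathbb Q
\le4\int\bar\E\big[(W-\bar\E W)^2(\chi-\bar\E\chi)^2\big]\,d\mathbb Q .
$$
For the inequality, replace $\chi^2$ in the numerator by $(\chi-\bar\E\chi)(\chi+\bar\E\chi)$ and use Cauchy--Schwarz.

Let $\hat\la_j=\frac12\log s_j$ and $\Lambda=1+|\la-\hat\la|$.
By (\ref{phi}), $|\chi-\chi_k(P\hat\la)|\le C\phi_k(P\hat\la)\Lambda^3$, and $\chi_k(P\hat\la)$ depends only on the data.
H\"older's inequality with exponents $5/4$ and $5$ bounds the last integrand by $C\phi_k(P\hat\la)^2\,\bar\E[|W|^{5/2}+\Lambda^{30}]$.
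Using (\ref{phi}) once more,
$$
\Delta_{ki}\le C\,\E\Big[\frac{s_i}{\si_i^2}\Lambda^4\big(|W|^{5/2}+\Lambda^{30}\big)\Big]\int\phi_k(P\la)^2g(\la)\,d\la .
$$
The expectation is free of the parameters.
It is finite, because a chi-square variable with at least one degree of freedom has finite moments of all orders greater than $-1/2$.
The integral tends to $0$ by (\ref{growth}) and dominated convergence.
This proves part (a).

\medskip
For part (b), let $M=M_\Pi$ for the prior (\ref{prior}) with $g=g_\alpha$, regarded as a function of $(y,u)$.
The substitution $\ell=u-\la$ gives $M=e^{-n'u}p$, where
$$
p(y,u)=\int\kappa(y,\ell)g(u-\ell)\,d\ell,\qquad
\kappa(y,\ell)=\int\exp\sum_i\Big(n_i\ell_i+\mu_iy_ie^{\ell_i}-\frac{e^{2\ell_i}+\mu_i^2}{2}\Big)dG(\mu).
$$
For $y$ in a compact subset of the cube, $\kappa$ and each of its $y$-derivatives are bounded by $Ce^{-|\ell|}$.
The function $N(y)=\int\kappa\,d\ell$ is a finite Laplace transform on the cube, so it is positive and analytic there.

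We first show that the graph with edges $\{i,j\}$ for which $\pd_i\pd_j\log N\not\equiv0$ is connected.
Otherwise $N$ would factor over a partition of the areas into two groups.
The derivative of $N$ at $0$ of multi-order $(j_1,\ldots,j_m)$ equals
$$
\prod_i\Big(\int_0^\infty\rho^{n_i+j_i-1}e^{-\rho^2/2}d\rho\Big)\int\prod_i\mu_i^{j_i}\,e^{-|\mu|^2/2}dG(\mu).
$$
So the moments of the normalized measure $e^{-|\mu|^2/2}dG$ would factor too.
This measure is determined by its moments, and hence $G$ would be a product over the partition, contrary to assumption.
Choose a spanning tree, and a box $O$ on whose closure $\pd_i\pd_j\log N\ne0$ for all edges of the tree.

From now on $y\in O$, $z=z(u)$, and $\eta(u)=(1+|\bar u|)^{-1}+(1+|z|)^{-1}$.
Every derivative of $g$ of positive order is $O(\eta g)$.
The ratios $g(u-\ell)/g(u)$ and $\eta(u-\ell)/\eta(u)$ are bounded by a polynomial in $|\ell|$.
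It follows that $p/g$ and its $y$-derivatives differ from $N$ and its derivatives by $O(\eta)$, and that every derivative of $p$ involving $u$ is $O(\eta g)$.
Therefore, wherever $\eta$ is small,
\begin{equation}\label{logp}
\text{every derivative of positive order of }\ \log p-\log N\ \text{ is }O(\eta).
\end{equation}

We need two sharper estimates.
Let $\mathcal R=z'\nabla_u$ and $\mathcal T=\one'\nabla_u$.
These operators commute, $\mathcal R\bar u=0$ and $\mathcal Tz=0$.
Thus $\mathcal Rg=\{-\alpha+O(\eta)\}g$ and $\mathcal R\mathcal Tg=O(\eta g)$.
Under the integral defining $p$, write $z(u)=z(u-\ell)+z(\ell)$.
The terms containing $z(\ell)$ contribute $O(\eta g)$ to $\mathcal Rp$ and to $\mathcal R\mathcal Tp$.
Hence, wherever $\eta$ is small,
\begin{equation}\label{radial}
\mathcal R\log p=-\alpha+O(\eta),\qquad \mathcal T\mathcal R\log p=O(\eta).
\end{equation}

For large $L$, let
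$$
\Omega=\{(y,u):\ y\in O,\ \log M>L-1,\ |z|>L-1\}.
$$
Since $p$ is bounded, $-n'u>L-C$ on $\Omega$, and so $\eta=O(1/L)$ there.
By (\ref{K}), the Bayes estimator has $d_i=\pd_{y_i}M/(y_i\pd_{y_i}M-\pd_{u_i}M)$.
By (\ref{logp}), $\pd_{u_i}M<0$ on $\Omega$.
Thus $y_id_i<1$ there, and
$$
\beta_i=-\frac{\pd_{y_i}M}{\pd_{u_i}M}=\frac{\pd_{y_i}\log p}{n_i-\pd_{u_i}\log p}=\frac{\pd_i\log N}{n_i}+O^*(\eta).
$$
In particular $D_iM=0$ for all $i$, so every $c_{ij}$ is orthogonal to $\nabla_uM$ by (\ref{bracket}).
Also, $c_{ij}$ differs from the right side of (\ref{cij}) by $O^*(\eta)$.
For large $L$, the $m-1$ vectors $c_{ij}$ on the tree therefore form a basis of the hyperplane orthogonal to $\nabla_uM$, and their Gram matrix has a bounded inverse on $\Omega$.

We now tilt the James--Stein field so that it lies in this hyperplane:
$$
\Xi=\frac{z+\tau\one}{|z|^2},\qquad \tau=\frac{\mathcal R\log p}{n'\one-\mathcal T\log p}.
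$$
Since $n'z=0$ and $\nabla_u\log M=-n+\nabla_u\log p$, we have $\Xi'\nabla_uM=0$.
By (\ref{logp}), $\Xi=O^*(1/|z|)$.
Hence $\Xi=\sum\xi_{ij}c_{ij}$ with $\xi_{ij}=O^*(1/|z|)$.
By (\ref{logp}) and (\ref{radial}), $\tau\,n'\one=-\alpha+O(\eta)$ and $\mathcal T\tau=O(\eta)$.
The map $u\mapsto z$ is a projection of rank $m-1$, so $\dv(z/|z|^2)=(m-3)/|z|^2$.
Consequently, for large $L$,
$$
\dv\Xi+n'\Xi=\frac{m-3+\mathcal T\tau+\tau\,n'\one}{|z|^2}\ge\frac{m-3-\alpha}{2|z|^2}\qquad\text{on }\Omega .
$$

Let $\psi_0(y)\not\equiv0$ be smooth, with values in $[0,1]$ and compact support in $O$.
Let $\psi_1$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$.
Put
$$
\psi=\psi_0(y)\,\psi_1(\log M-L)\,\psi_1(|z|-L).
$$
This function has support in $\Omega$, and it has bounded derivatives by (\ref{logp}).
It is not identically zero, because $\log M\to\infty$ as $\bar u\to-\infty$ with $y$ and $z$ fixed.
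Moreover $\Xi'\nabla_u\psi\ge0$, since $\Xi'\nabla_uM=0$ and $\Xi'\nabla_u|z|=1/|z|$.
Lemma \ref{lem:bracket} with $q=1/|z|$ now gives, for $\de=\de^{G,g_\alpha}$,
$$
R(\de^\ep)\le R(\de)-\{\ep(m-3-\alpha)-C\ep^2\}\,\E[\psi^3/|z|^2].
$$
If $R(\de)$ is finite somewhere, then $\de^\ep$ dominates $\de$ for small $\ep$.
Otherwise $X$ dominates $\de$.
This proves part (b). \qed

\end{document}
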